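# ON THE EXACT TAIL ASYMPTOTICS OF SQUARE DEVIATION FOR A WIDE CLASS OF NONPARAMETRIC ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** R. Absava and E. Nadaraya proved a central limit theorem for the square deviation of a general class of curve estimators. Under Bernstein type moment conditions, and two conditions restricting the diagonal part of this statistic, we find its large deviation probabilities up to a factor $1+o(1)$. The answer is the tail of a Gaussian quadratic form multiplied by an explicit exponential, and the constants do not depend on the dimension. For kernel estimators of a bounded density on $R_p$, with bandwidth $1/\lambda$ and $\sqrt n\ll N=\lambda^p\le n$, the formula holds up to $c\,n^{1/3}N^{-1/6}\ln^{2/3}(N^2/n)$ standard deviations. In this case, with unit weight, the exponential factor is unbounded and the order of the zone cannot be increased.

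2020 *Mathematics Subject Classification.* 62G20, 60F10.

*Key words and phrases.* Square deviation, large deviations, degenerate $U$-statistic, density, regression, hazard function.

**1.** Let $X,X_1,\dots,X_n$ be independent, identically distributed observations, and let $g$ be a density, a regression function or a hazard function connected with their law. For estimators of the form introduced by J. Marron and W. Härdle [2], the error is measured in [1] by

$$U_n=n\int\big(\widehat g_n(y)-E\widehat g_n(y)\big)^2r(y)\,dy,\qquad \widehat g_n(y)=\frac1n\sum_{i=1}^n\delta_\lambda(y,X_i).$$

Here $r\ge0$ is a weight, and $\delta_\lambda$ is recalled in Section 2. The basic theorem of [1] states that $U_n$, centered and normed, is asymptotically normal. Such a theorem does not determine the probability of a deviation by $x$ standard deviations when $x\to\infty$. That probability is what one needs for a test with a small significance level. In this section $N$ denotes the effective number of cells of the estimator, for example $N=\lambda^p$ for a kernel estimator.

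Asymptotic normality has been obtained by strong approximation [3], by Poisson randomization [4] and by martingale methods [5], [6], [1]. P. de Jong [7] treated general quadratic statistics, and a Berry–Esseen bound in his theorem is due to C. Döbler [8]. All these results concern absolute errors.

Less is known about the tails. For bounded summands, the inequality of E. Giné, R. Latała and J. Zinn [9] gives an upper bound $Ce^{-cx^2}$ when $x\le\min(N^{1/2},n^{1/3}N^{-1/6})$. Moderate deviations of the kernel square deviation were studied by strong approximation by E. Giné and D. Mason [10], in connection with the law of the iterated logarithm. The $\chi^2$ statistic, whose cells become independent after Poisson randomization, is treated in [11], [12], [13]. In particular, S. Mirakhmedov [12] obtains normal tails for $x=o(N^{1/6})$ when there are $N\le n$ nearly equiprobable cells.

Relative errors for other quadratic functionals have been bounded by cumulants [14], [15] and by Wasserstein distances [16]. The result nearest to ours is that of X. Fang, S.-H. Liu and Q.-M. Shao [17]. They compare a quadratic form of a sum of independent vectors with its Gaussian analogue. Their constants depend on the dimension, and their zone is one in which the ratio of the two tails stays bounded.

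Our aim is to find the exact asymptotics when the dimension grows, including the zone where this ratio is no longer bounded. Let $W$ be the standardized statistic and $V$ its Gaussian analogue. Under conditions 1°–3° below, Theorem 2.1 gives

$$P\{W>x\}=P\{V>x\}\,e^{\Theta(t)}(1+o(1)),\qquad 0\le x\le cT,\quad T\to\infty,$$

and a similar formula for the left tail. Here $t$ is the saddle point for $V$, and $\Theta$ is a sum of four explicit terms. For the estimators of Sections 3 and 4, with $N\le n$,

$$T=\begin{cases}N^{1/2},& N^2\le n,\\[2pt] n^{1/3}N^{-1/6}\big(1+\tfrac13\ln(N^2/n)\big)^{2(1-\beta)/3},& N^2>n.\end{cases}\tag{1.1}$$

The exponent is $\beta=0$ for bounded summands, $\beta=\frac12$ for regression with Gaussian errors, and $\beta=1$ under Cramér's condition.

For the kernel density estimator with $r\equiv1$ and $N^2/n\to\infty$, the factor $e^\Theta$ grows to $\exp\{c\ln^2(N^2/n)\}$, and the formula fails at $x=CT$ (Theorem 3.2). We do not find the best constant $c$. Our moment conditions are stronger than those of [1], but the basic theorem of [1] follows from ours by truncation.

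The proof uses two known ideas. The first is Gaussian linearization of the quadratic exponent, employed for this kind of problem in [17]. The second is to work with finitely many moments, as in the cumulant method [14]. Further sources are indicated where they are used. The main new step is Lemma 2.5, which describes the first $T^2$ moments of $W$ by a single analytic function.

**2.** The estimators considered in [1] are

$$g_n(y)=\sum_{i=1}^n\delta_{0\lambda}(y,X_i)\Big/\sum_{i=1}^n\delta_{1\lambda}(y,X_i),$$

and $\delta_\lambda(y,X)=\delta_{0\lambda}(y,X)-\delta_{1\lambda}(y,X)g(y)$. Let $\langle\cdot,\cdot\rangle$ and $|\cdot|$ be the scalar product and norm in $L_2(r)$. Put

$$\alpha_i=\delta_\lambda(\cdot,X_i)-E\delta_\lambda(\cdot,X),\qquad \Delta_n=EU_n,$$

$$\sigma_n^2=2E\langle\alpha_1,\alpha_2\rangle^2,\qquad s_n^2=\sigma_n^2+n^{-1}\operatorname{Var}|\alpha_1|^2,$$

$$Z_i=\Big(\frac2{ns_n}\Big)^{1/2}\alpha_i,\qquad \zeta_i=\frac12\big(|Z_i|^2-E|Z_i|^2\big).\tag{2.1}$$

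Then $(U_n-\Delta_n)/s_n$ is equal to

$$W=\sum_{i=1}^n\zeta_i+\sum_{i<j}\langle Z_i,Z_j\rangle.\tag{2.2}$$

We study (2.2) for independent copies $(Z_i,\zeta_i)$ of any centered square-integrable pair $(Z,\zeta)$ in $\mathcal H\times R_1$, where $\mathcal H$ is a real separable Hilbert space.

**Notation.** Let $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$ be the operator and Hilbert–Schmidt norms, and let $\|\cdot\|_q$ be the $L_q$ norm of a random variable. The scalar product is extended bilinearly to complex vectors. Put

$$\Gamma=nE\,Z\otimes Z,\qquad \tau^2=nE\zeta^2,\qquad V=\tau\gamma_0+\frac12\sum_{j\ge1}\mu_j(\gamma_j^2-1),$$

$$\Psi(z)=\ln Ee^{zV}=\frac{\tau^2z^2}2-\frac12\sum_{j\ge1}\big(\ln(1-z\mu_j)+z\mu_j\big).$$

Here $\mu_j$ are the eigenvalues of $\Gamma$, and $\gamma_0,\gamma_1,\dots$ are independent standard normal variables. In the case (2.1) we have $\operatorname{Var}V=1$. Further, put

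$$G_z=(I-z\Gamma)^{-1},\qquad \omega=\zeta+\frac z2\langle\Gamma G_zZ,Z\rangle,$$

and define $\omega_i$ in the same way from $(Z_i,\zeta_i)$. The correction term is

$$\begin{aligned}\Theta(z)={}&\frac{z^2}2\big(nE(\omega-E\omega)^2-\tau^2\big)+\frac{z^3}6\,nE(\omega-E\omega)^3\\&+\frac{z^3}2\,n^2E\,\omega_1\omega_2\langle G_zZ_1,Z_2\rangle+\frac{z^3}{12}\,n^2E\langle G_zZ_1,Z_2\rangle^3.\end{aligned}\tag{2.3}$$

We write its first term as $\theta_2(z)z^2$ and the sum of the other three as $\theta_3(z)z^3$.

Let $0<A\le D\le1$, $L\ge1$ and $0\le\beta\le1$. Put

$$\ell=A^{-1/2}\max\big(|Z|,|\zeta|^{1/2}\big),\qquad \Gamma_j=nE\,\ell^jZ\otimes Z.$$

Our assumptions are the following.

1°. For $j=0,1,\dots$, each of the numbers $D^{-1}\|\Gamma_j\|_{\rm op}$, $\|\Gamma_j\|_{\rm HS}$, $nE\ell^j\zeta^2$ is at most $L^{j+1}(j!)^\beta$.

2°. $\|\Gamma\|_{\rm HS}\ge1/L$.

3°. $|nE\zeta Z|^2\le LA$.

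The zone is described by

$$u=\max(1,A^{1/3}/D),\qquad \Lambda=1+\ln u,\qquad T=\frac{\Lambda^{2(1-\beta)/3}}{\max(D,A^{1/3})}.$$

Unless otherwise stated, the positive constants $c,C$ and the constants in $O(\cdot)$ depend only on $L$. The definitions give

$$DT\le\Lambda/u\le1,\qquad AT^3\le\Lambda^{2(1-\beta)},\qquad ADT^4\le\Lambda^3/u\le C,\qquad u\le T^2.\tag{2.4}$$

In Lemmas 2.1–2.5 we assume that 1°–3° hold, that $\mathcal H=R_d$, and that $T$ exceeds a sufficiently large constant. No constant depends on $d$.

**Lemma 2.1.** *There is a finite symmetric measure $\mu$ on the ball $|y|\le C\sqrt A$ such that $\Gamma_\mu=\int y\otimes y\,d\mu$ satisfies $\Gamma_\mu\le\Gamma$ and $\|\Gamma_\mu\|_{\rm HS}\ge c$, and*

$$\big|Ee^{i\langle v,Z\rangle}\big|^{n/3}\le\exp\Big\{-\int(1-\cos\langle v,y\rangle)\,\mu(dy)\Big\},\qquad v\in\mathcal H.\tag{2.5}$$

*Moreover,*

$$n^{-1}\le CAD\le CT^{-4}.\tag{2.6}$$

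*Proof.* Let $\Omega=\{\ell\le2L^3\}$ and $q=P(\Omega)$. By 1° with $j=1$ and by 2°, the operator $\Gamma'=nE\,Z\otimes Z\,1_\Omega$ has $\|\Gamma'\|_{\rm HS}\ge1/(2L)$.

Let $Z',Z''$ be independent, each with the law of $Z$ given $\Omega$. Let $\mu$ be $nq/6$ times the law of $Z'-Z''$. Then

$$3\Gamma_\mu=\Gamma'-nq\,EZ'\otimes EZ'.$$

The subtracted operator has rank at most one and is dominated by $\Gamma$, so its Hilbert–Schmidt norm is at most $LD\le L/T$. This proves the assertions about $\Gamma_\mu$.

Inequality (2.5) follows from

$$|Ee^{i\langle v,Z\rangle}|\le1-\frac q2\big(1-|Ee^{i\langle v,Z'\rangle}|^2\big).$$

Finally, $c\le\|\Gamma_\mu\|_{\rm op}\operatorname{tr}\Gamma_\mu\le CDnA$. □

**Lemma 2.2.** *For each $a>0$ there are $c,C>0$, depending on $a$ and $L$, such that*

$$|Ee^{isW}|\le Ce^{-cT^2},\qquad aT\le|s|\le2T^2.$$

*Proof.* Put $\psi(v)=Ee^{i\langle v,Z\rangle}$ and

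$$F(v)=\int(1-\cos s\langle v,y\rangle)\,\mu(dy).$$

Let $Y_t$ be the compound Poisson process with Lévy measure $\mu$, so that $e^{-F(v)}=Ee^{is\langle v,Y_1\rangle}$.

We begin with the symmetrization argument of F. Götze [18]. Divide the sample into two blocks of sizes $n_1,n_2\ge n/3$. Let $\widetilde S$ be the difference of two independent copies of the sum of the $Z_i$ over the first block. Conditioning on the second block, and using the Cauchy–Schwarz inequality and (2.5), we obtain

$$|Ee^{isW}|^2\le E|\psi(s\widetilde S)|^{n_2}\le Ee^{-F(\widetilde S)}=E|\psi(sY_1)|^{2n_1}\le Ee^{-F(Y_1)}.\tag{2.7}$$

Write $\nabla_yF(v)=F(v+y)-F(v)$, and let $\mathcal GF=\int\nabla_yF\,\mu(dy)$ be the generator of $Y_t$. On the support of $\mu$ we have $F(y)\le Cs^2AD$ and $|s\langle y,y'\rangle|\le CAT^2\le1$. The second bound gives $\int F\,d\mu\ge s^2\|\Gamma_\mu\|_{\rm HS}^2/3$. By symmetry of $\mu$,

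$$\mathcal GF(v)=\int\cos(s\langle v,y\rangle)F(y)\,\mu(dy)\ge s^2\big(c-CAD\,F(v)\big).$$

The increment $\nabla_yF(v)$ differs from $s\int\sin(s\langle v,y'\rangle)\langle y,y'\rangle\,\mu(dy')$ by at most $s^2\langle\Gamma_\mu y,y\rangle/2$. The kernel $\langle y,y'\rangle$ has operator norm at most $LD$ on $L_2(\mu)$. Hence

$$\int(\nabla_yF)^2\,\mu(dy)\le C\big(s^2D^2F+s^4AD\big).$$

Put $H=(1+F/(\eta s^2))^{1/2}$, where $\eta>0$. Since $\sqrt F$ is even and subadditive, $|\nabla_yH|\le(F(y)/(\eta s^2))^{1/2}$. Also $|\nabla_yH|\le|\nabla_yF|/(\eta s^2H)$. Together with (2.4), these bounds give

$$|\nabla_yH|\le C_\eta T^{-2}\quad(\mu\text{-a.e.}),\qquad \int(\nabla_yH)^2\,d\mu\le C_\eta T^{-2}.$$

Since $ADs^2\le C$, we also have

$$\mathcal GH=\frac1{2H}\Big(\frac{\mathcal GF}{\eta s^2}-\int(\nabla_yH)^2d\mu\Big)\ge\frac c{\eta H}-CH-C_\eta T^{-2}.$$

Fix $\eta$ so small that, for large $T$, $\mathcal GH\ge2$ on $\{H\le2\}$. Everywhere $\mathcal GH\ge-CH$.

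Take $k=cT^2$, with $c$ so small that $k|\nabla_yH|\le1$, $k\int(\nabla_yH)^2d\mu\le1$ and $k\le2\eta s^2$. The function $\varphi=e^{-k(H-1)}$ satisfies $e^{-F}\le\varphi$ and

$$\mathcal G\varphi\le k\varphi\,(1-\mathcal GH)\le-k\varphi+Cke^{-k}.$$

In the last step we used $He^{-k(H-1)}\le2e^{-k}$ for $H\ge2$. Since $\frac d{dt}E\varphi(Y_t)=E\mathcal G\varphi(Y_t)$ and $\varphi(0)=1$, we get $E\varphi(Y_1)\le Ce^{-k}$. Now apply (2.7). □

We next recall some facts about a standard normal vector $\gamma$ in $R_d$; see [19], [20]. For a symmetric complex tensor $B$ of order $a$, the Hermite polynomial $I_a(B)$ is defined by linearity and by

$$\exp\Big\{\langle\gamma,y\rangle-\frac12\langle y,y\rangle\Big\}=\sum_{a\ge0}\frac{I_a(y^{\otimes a})}{a!}.$$

Different orders are orthogonal, and $\|I_a(B)\|_2^2=a!\|B\|_{\rm HS}^2$. A polynomial $P$ of degree at most $k$ satisfies the hypercontractive inequality

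$$\|P\|_q\le(q-1)^{k/2}\|P\|_2,\qquad q\ge2.$$

The joint cumulant of $I_{a_1}(B_1),\dots,I_{a_j}(B_j)$ is the sum of the values of all connected diagrams. A diagram is a pairing of all the indices in which no pair lies within one tensor. We regard it as a multigraph with the tensors as vertices. Its value is the corresponding full contraction.

For $a\ge2$, let $\|B\|_{\rm op}$ be the largest operator norm of a matrix obtained by splitting the indices of $B$ into two nonempty groups.

Part a) of the next lemma is in the spirit of [21]. Part b) uses the isoperimetric argument for Gaussian chaos, as in [22]. For a fixed order, R. Latała [23] gives sharp estimates, but we need the dependence on the order.

**Lemma 2.3.** a) *Order the vertices of a diagram in any way. The modulus of its value is at most the product of $\|B_i\|_{\rm op}$ over the vertices having both an earlier and a later neighbour, and of $\|B_i\|_{\rm HS}$ over the other vertices.*

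b) *If $J\ge a\ge3$, then, with an absolute constant $C$,*

$$\|I_a(B)\|_{J/a}\le C^aJ^{a/2}\big(J^{-1}\|B\|_{\rm HS}+\|B\|_{\rm op}\big).$$

*Proof.* a) Contract the tensors in the given order. At step $i$ we apply $B_i$, tensored with an identity, as a matrix from its indices paired with earlier vertices to its remaining indices. The norm of this map is at most $\|B_i\|_{\rm op}$ if both groups are nonempty. Otherwise it is $\|B_i\|_{\rm HS}$.

b) Let $I_{a-l}(B)$ denote the tensor of order $l$ obtained by applying $I_{a-l}$ to $a-l$ of the indices. Then

$$I_a(B)(\gamma+h)=\sum_{l=0}^a\binom al\big\langle I_{a-l}(B)(\gamma),h^{\otimes l}\big\rangle.\tag{2.8}$$

Put $M_l=\sup_{|h|\le1}|\langle I_{a-l}(B),h^{\otimes l}\rangle|$. We have $M_a\le\|B\|_{\rm op}$, and for $l\le a-2$,

$$EM_l\le\sqrt{(a-l)!}\,\|B\|_{\rm HS}\le aJ^{(a-l-2)/2}\|B\|_{\rm HS}.$$

For $l=a-1$, regard $I_1(B)$ as a $d\times d^{a-2}$ matrix $Y$. The expectation $E\operatorname{tr}(YY^*)^2$ is a sum of three diagrams on four copies of $B$ or $\overline B$. Each of them contains the cycle $1,2,3,4$. By a),

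$$EM_{a-1}^4\le3\|B\|_{\rm HS}^2\|B\|_{\rm op}^2.$$

Consequently $M=\sum_l\binom alJ^{l/2}M_l$ has mean at most

$$m=C^aJ^{a/2}\big(J^{-1}\|B\|_{\rm HS}+\|B\|_{\rm op}\big).$$

The set $\{M\le2m\}$ has Gaussian measure at least $1/2$. By the Gaussian isoperimetric inequality [24], the distance $\mathsf d$ from $\gamma$ to this set satisfies $P\{\mathsf d>s\}\le e^{-s^2/2}$. By (2.8),

$$|I_a(B)|\le2m\max(1,\mathsf d/\sqrt J)^a.$$

Since $\|\mathsf d\|_J\le C\sqrt J$, the assertion follows. □

For complex $z$ with $|z|\le1/(2LD)$, put

$$B_{ab}=nE\,\omega^b\big(G_z^{1/2}Z\big)^{\otimes a},\qquad k=a+2b,$$

where the principal square root is taken.

**Lemma 2.4.** *For $a\ge2$ and $b\ge0$,*

$$\|B_{ab}\|_{\rm HS}+D^{-1}\|B_{ab}\|_{\rm op}\le C^k(k!)^\beta A^{k/2-1}.$$

*For $b\ge2$,*

$$|B_{1b}|\le C^k(k!)^\beta D^{1/2}A^{b-1},\qquad |B_{0b}|\le nE|\omega|^b\le C^k(k!)^\beta A^{b-2}.$$

*Further, $|B_{11}|\le C\sqrt A$, $|B_{01}|\le C|z|$, $|B_{02}-\tau^2|\le CA|z|$, and*

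$$|\theta_2(z)|\le CA|z|,\qquad|\theta_3(z)|\le CA,\qquad|\Theta(z)|\le CA|z|^3.\tag{2.9}$$

*Proof.* We have $\|G_z\|_{\rm op}\le2$ and $|\omega-\zeta|\le|z|\langle\Gamma Z,Z\rangle\le|Z|^2/2$. Hence $|\omega|\le2A\ell^2$, and

$$nE\ell^j|\omega-\zeta|\le|z|\operatorname{tr}(\Gamma\Gamma_j)\le C^{j+1}(j!)^\beta|z|.$$

This proves the bounds on $B_{01}$ and $B_{02}-\tau^2$. Since $A|z|\le1$, it also gives

$$nE|\omega-\zeta|^2\le CA|z|,\qquad nE\ell^j|\omega|^2\le C^{j+1}(j!)^\beta.$$

The bound on $nE|\omega|^b$ follows.

For every complex random variable $\eta$ we have $|nE\eta Z|^2\le LD\,nE|\eta|^2$. With $\eta=\omega^b$ and $(4b)!\le16^b((2b)!)^2$, this gives the bound on $B_{1b}$. With $\eta=\omega-\zeta$ and condition 3°, it gives the bound on $B_{11}$.

Let $a\ge2$. The operators $G_z^{1/2}$ increase the norms by a factor of at most $2^{a/2}$, so we may omit them. Then

$$\|nE\omega^bZ^{\otimes a}\|_{\rm HS}^2\le4^bA^{k-2}n^2E(\ell_1\ell_2)^{k-2}\langle Z_1,Z_2\rangle^2=4^bA^{k-2}\|\Gamma_{k-2}\|_{\rm HS}^2.$$

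Let $F,F'$ be tensors of unit Hilbert–Schmidt norm, of positive orders with sum $a$. Let $FZ$ denote contraction in one index. Then

$$\big|\langle nE\omega^bZ^{\otimes a},F\otimes F'\rangle\big|\le2^bA^{k/2-1}nE\ell^{k-2}|FZ|\,|F'Z|\le2^bA^{k/2-1}\|\Gamma_{k-2}\|_{\rm op}.$$

Condition 1° now gives the first assertion. Finally,

$$\theta_2=\frac12\Big(B_{02}-\tau^2-\frac{B_{01}^2}n\Big),\qquad \theta_3=\frac n6E(\omega-E\omega)^3+\frac12\langle B_{11},B_{11}\rangle+\frac1{12}\langle B_{30},B_{30}\rangle.$$

Thus (2.9) follows from the preceding bounds and (2.6). □

Below, $\varepsilon=\Lambda^{C_*}/T$, where $C_*\ge2$ is a sufficiently large absolute constant. By (2.4), $\Lambda\le1+2\ln T$, so $\varepsilon\to0$ as $T\to\infty$.

**Lemma 2.5.** *There are $c_1>0$ and a function $Q$, analytic on $|z|\le c_1T$, such that*

$$Q(z)=e^{\Theta(z)}\big(1+O(\varepsilon)\big)$$

*on this disc, and the Taylor coefficient of $z^m$ in $e^{\Psi(z)}Q(z)$ is $EW^m/m!$ for all $m\le T^2$.*

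*Proof. Step 1: a formal identity.* All series in $w$ in this step are formal. Put

$$\xi=n\Big(E\exp\big\{w\langle\gamma,Z\rangle+w^2(\zeta-|Z|^2/2)\big\}-1\Big)=\sum_{k\ge2}w^k\xi_k(\gamma),$$

where the expectation is over $(Z,\zeta)$ only. The polynomial $\xi_k$ has degree at most $k$ and the parity of $k$. In particular, $\xi_2=(\langle\Gamma\gamma,\gamma\rangle-\operatorname{tr}\Gamma)/2$. Integration in $\gamma$ gives

$$Ee^{w^2W}=E(1+\xi/n)^n.$$

Define

$$R=n\ln(1+\xi/n)-w^2\xi_2-\tfrac12w^4\tau^2,\qquad e^R=\sum_{J\ge0}w^JP_J(\gamma).$$

For a polynomial $P$ and small $z$, a linear change of variables gives

$$E\,e^{z\xi_2+z^2\tau^2/2}P(\gamma)=e^{\Psi(z)}EP(G_z^{1/2}\gamma).$$

The functions $p_J(z)=EP_J(G_z^{1/2}\gamma)$ are analytic on $|z|\le T/(2L)$ and vanish for odd $J$. Therefore

$$Q(z)=\sum_{m\le T^2}p_{2m}(z)z^m$$

has the required property of the Taylor coefficients. It remains to estimate $Q$.

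Fix $z$ with $|z|\le T/(2L)$, and replace $\gamma$ by $G_z^{1/2}\gamma$ in $\xi$ and $R$. We keep $w$ as a separate variable. Now $Ee^R=\sum p_Jw^J$, and the generating function of the Hermite polynomials gives

$$\xi_k=\sum_{a+2b=k}\xi_{ab},\qquad \xi_{ab}=\frac{I_a(B_{ab})}{a!\,b!}.\tag{2.10}$$

*Step 2: coefficients of low order.* We estimate the cumulants of $R$ by diagrams; compare [25]. For a quantity $F$ occurring as a coefficient of $w^k$, write $F\prec T^{-h}$ if

$$T^{k/2}\|F\|_2\le(Ck\Lambda)^{C_0k}\,T^{-h}.$$

Here $C_0$ is an absolute constant, which will be increased a finite number of times. Hölder's inequality and hypercontractivity allow us to multiply such bounds for polynomials whose degrees do not exceed the corresponding powers of $w$.

Let $\bar\xi=E\xi$ and $\xi^\circ=\xi-\bar\xi$. Lemma 2.4 and (2.4) give

$$\bar\xi_k\prec T^{\min(2,6-k)},\quad \xi_2^\circ\prec T,\quad \xi_3^\circ\prec1,\quad \xi_4^\circ\prec T^{-1},\quad \xi_k^\circ\prec T^{4-k}\ \ (k\ge5).\tag{2.11}$$

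Since $1+\bar\xi/n=Ee^{w^2\omega}$, we can write $R=\bar R+R^*$, where

$$\bar R=\sum_{b\ge2}\frac{w^{2b}}{b!}\,n\operatorname{cum}_b(\omega)-\frac{w^4\tau^2}2,\qquad R^*=\sum_{k\ge3}w^k\xi_k^\circ+\sum_{j\ge2}\frac{(-1)^{j-1}}{jn^{j-1}}\big(\xi^j-\bar\xi^{\,j}\big).$$

We have $|\operatorname{cum}_b(\omega)|\le b^{2b}E|\omega|^b$. Hence the coefficient of $w^k$ in $\bar R$ is $\prec T^{6-k}$ for $k\ge8$.

Consider the coefficient of $w^k$ in the last sum of $R^*$. It consists of at most $C^k$ terms $\pm j^{-1}n^{1-j}F_1\cdots F_j$. Here $j\ge2$, each $F_i$ is $\bar\xi_{k_i}$ or $\xi^\circ_{k_i}$, $\sum k_i=k$, and at least one factor is centered. By (2.11), every factor satisfies $T^{-4}F_i\prec T^{-\max(2,k_i/2)}$, and a centered factor also satisfies $T^{-4}F_i\prec T^{-3}$. By (2.6), each term is therefore both $\prec T^{-1}$ and $\prec T^{4-k/2}$. Thus the coefficients of $R^*$ satisfy

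$$R_3^*=\tfrac16I_3(B_{30})+I_1(B_{11})\prec1,\qquad R_k^*\prec T^{-\max(1,k/10)}\quad(k\ge4).\tag{2.12}$$

The coefficient of $w^J$ in $\ln Ee^{R^*}$ is

$$\sum_{j\ge1}\frac1{j!}\sum_{k_1+\dots+k_j=J}\operatorname{cum}\big(R^*_{k_1},\dots,R^*_{k_j}\big).$$

Expand each $R^*_{k_i}$ in Hermite polynomials. This produces at most $(CJ)^{2J}$ connected diagrams. Call $k_i$ the weight of vertex $i$; the degree of this vertex is at most $k_i$.

In a given diagram choose a spanning tree, root it at a leaf, and order the vertices by their distance from the root. Let $q$ be the number of vertices of weight 3 whose degree in the tree is at least two. Let $m$ be the sum of the weights exceeding 3.

Each of these $q$ vertices has an earlier and a later neighbour. It carries the tensor $B_{30}/6$, and $\|B_{30}\|_{\rm op}\prec T^{-1}$. By Lemma 2.3 a) and (2.12), the value of the diagram is $\prec T^{-h}$, where

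$$h=q+\sum_{k_i\ge4}\max(1,k_i/10).$$

The tree has at most $2+q+m$ leaves, so

$$J\le m+3q+3(2+q+m)\le6+40h.$$

Hence either $h\ge\max(1,J/46)$, or $h=0$. In the second case there are at most two vertices, all of weight 3. These exceptional diagrams contribute

$$\tfrac12w^6E(R_3^*)^2=w^6\Big(\tfrac1{12}\langle B_{30},B_{30}\rangle+\tfrac12\langle B_{11},B_{11}\rangle\Big).$$

Adding $\bar R$, we conclude that

$$\ln Ee^R=\theta_2w^4+\theta_3w^6+\sum_{J\ge3}d_Jw^J,\qquad d_J\prec T^{-\max(1,J/46)}.$$

Let $J_0=T^{c_0}$. Choose the absolute constant $c_0\in(0,1)$ so small that $(CJ_0\Lambda)^{C_0}\le T^{1/92}$ for large $T$. Treating $J\le92$ and $J>92$ separately, we obtain

$$\sum_{J\le J_0}|d_J|T^{J/2}\le C\varepsilon.$$

The entire function

$$\mathcal E(w)=\exp\Big\{\theta_2w^4+\theta_3w^6+\sum_{J\le J_0}d_Jw^J\Big\}$$

has Taylor coefficients $p_J$ for $J\le J_0$. By (2.9), $e^{-C\Lambda^2}\le|\mathcal E(w)|\le e^{C\Lambda^2}$ for $|w|^2\le T$. If $w^2=z$ and $|z|\le T/(4L)$, Cauchy's inequalities give

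$$\sum_{J\le J_0}p_Jw^J=\mathcal E(w)+O\big(e^{C\Lambda^2}2^{-J_0}\big)=e^{\Theta(z)}\big(1+O(\varepsilon)\big).\tag{2.13}$$

*Step 3: coefficients of high order.* We show that

$$|p_J|\le(C/T)^{J/2},\qquad J_0<J\le2T^2.\tag{2.14}$$

Fix such a $J$, and put $\varrho=\eta\sqrt T$ with a small constant $\eta\in(0,1)$. For a series $F=\sum w^kF_k$ with random coefficients, let

$$\|F\|_*=\sum_{k=0}^J\varrho^k\|F_k\|_{J/k},\qquad J/0=\infty.$$

By Hölder's inequality, $\|FF'\|_*\le\|F\|_*\|F'\|_*$. Hence $\varrho^J|p_J|\le e^{\|R\|_*}$, and it suffices to prove $\|R\|_*\le CJ$.

Let $k=a+2b\le J$. Hypercontractivity gives $\|I_a(B)\|_{J/k}\le J^{a/2}\|B\|_{\rm HS}$. Also,

$$\frac1{a!\,b!}\le\frac{2^kk^b}{k!}\le\frac{C^kJ^{b-j}}{k!},\qquad 0\le j\le\min(b,3).$$

Put $v=\varrho\sqrt{AJ}$ and $\pi_k=C^k(k!)^{\beta-1}$. Lemma 2.4 yields

$$\varrho^k\|\xi_{ab}\|_{J/k}\le\begin{cases}\pi_kv^{k-3}\varrho^3A^{1/2}\big(J^{1/2}+J^{3/2}D\big),&a\ge3,\ b=0,\\ \pi_kv^{k-3}\varrho^3A^{1/2}J^{1/2},&a\ge2,\ b\ge1,\ \text{or } a=b=1,\\ \pi_kv^{k-5}\varrho^5AD^{1/2}J^{1/2},&a=1,\ b\ge2,\\ \pi_kv^{k-6}\varrho^6A,&a=0,\ b\ge3.\end{cases}$$

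The first line uses Lemma 2.3 b). The other three use hypercontractivity, with $j=1,2,3$ respectively.

Each of $\varrho^3A^{1/2}$, $\varrho^5AD^{1/2}$, $\varrho^6A$ is at most $\Lambda^2$, and $\varrho^4|B_{02}-\tau^2|\le C\Lambda^2$. Put $\nu=c_0/8$. We have $v\le2\eta\Lambda^{1-\beta}$ and $(\Lambda^k/k!)^{1-\beta}\le\nu^{-k}e^{\nu\Lambda}$. So, for sufficiently small $\eta$,

$$\sum_{k\ge l}\pi_kv^{k-l}\le Cu^\nu,\qquad l=3,5,6.$$

It follows that

$$\big\|\xi-w^2\xi_2-\tfrac12w^4\tau^2\big\|_*\le Cu^\nu\Lambda^2\big(J^{1/2}+J^{3/2}D\big)\le CJ.$$

The last inequality holds because $J^{1/2}\ge u^{2\nu}$ and $J^{1/2}D\le2\Lambda/u$, by (2.4).

The matrix $B_{20}=\Gamma G_z$ is diagonal in an eigenbasis of $\Gamma$. Bernstein's inequality for the variables $\gamma_j^2-1$ therefore gives

$$\|\xi_2\|_{J/2}\le C(\sqrt J+JD)+|B_{01}|\le CT.$$

Thus $\|\xi\|_*\le CT^2$. By (2.6),

$$\|n\ln(1+\xi/n)-\xi\|_*\le\|\xi\|_*^2/n\le C.$$

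This proves $\|R\|_*\le CJ$, and hence (2.14).

For small $c_1$ and $|z|\le c_1T$, the terms of $Q(z)$ with $2m>J_0$ now have sum $O(2^{-J_0})$. This is $O(\varepsilon|e^{\Theta(z)}|)$, and (2.13) completes the proof. □

We now come to the basic theorem. The space $\mathcal H$ is again arbitrary, and $\Phi$ is the standard normal distribution function.

**Theorem 2.1.** *Let conditions 1°–3° hold. There is $c>0$, depending only on $L$, with the following property. Let $x\ge0$ and $1+x\le cT$, and let $t$ be the real root of $\Psi'(t)=\pm x$. Then, with the same sign throughout,*

$$P\{\pm W>x\}=P\{\pm V>x\}\,e^{\Theta(t)}\big(1+O(\varepsilon)\big),\tag{2.15}$$

$$P\{\pm V>x\}=e^{\Psi(t)-|t|x+t^2\Psi''(t)/2}\Big(1-\Phi\big(|t|\sqrt{\Psi''(t)}\big)\Big)\big(1+O(\varepsilon)\big).\tag{2.16}$$

*Here $\varepsilon=\Lambda^{C_*}/T\le(1+2\ln T)^{C_*}/T$, and the constants in $O(\cdot)$ depend only on $L$.*

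*Proof.* We may assume that $T$ is large. We treat the right tail; for the left tail replace $W,V,z$ by $-W,-V,-z$. First let $\mathcal H=R_d$.

*A truncated Laplace transform.* On $|z|\le c_1T$ we have $|e^{\Psi(z)}Q(z)|\le Ce^{C|z|^2}$. Lemma 2.5 and Cauchy's inequality on $|z|=c_1\sqrt m$, for even $m$, give

$$\|W\|_m\le C\sqrt m,\qquad 1\le m\le T^2/2.\tag{2.17}$$

Put

$$\chi(y)=P\{|y+\gamma_0|\le T\},\qquad M(z)=Ee^{zW}\chi(W).$$

By (2.17) and Markov's inequality,

$$\|1-\chi(W)\|_2\le Ce^{-cT^2}.\tag{2.18}$$

Let $m=\lfloor T^2/4\rfloor$ and $e_m(y)=\sum_{j<m}y^j/j!$. We have $\chi(y)e^{|zy|}\le e^{|z|T+|z|^2/2}$, and (2.17) gives $\|e_m(zW)\|_2\le Ce^{C|z|^2}$. Therefore

$$|M(z)-Ee_m(zW)|\le e^{|z|T+|z|^2/2}(C|z|/T)^m+Ce^{C|z|^2-cT^2}.$$

For $|z|\le c_1T/2$, Lemma 2.5 and Cauchy's inequalities also give

$$\big|e^{\Psi(z)}Q(z)-Ee_m(zW)\big|\le Ce^{CT^2}(C|z|/T)^m.$$

Since $|e^{\Psi(z)}Q(z)|\ge ce^{-C|z|^2}$, we can choose $\rho=c_2T$ so that

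$$M(z)=\exp\{\Psi(z)+\Theta(z)+\vartheta(z)\},\qquad|\vartheta(z)|\le C\varepsilon,\qquad|z|\le3\rho,\tag{2.19}$$

with $\vartheta$ analytic. On $|z|\le2\rho$ we have $|\Theta'+\vartheta'|\le C\varepsilon$ and $|\Psi'''|\le CD$. By 2°, after decreasing $c_2$ we also have $\operatorname{Re}\Psi''\ge c$ there. In particular, the root $t$ exists and $cx\le t\le Cx$. It is unique by convexity.

The Fourier transform of $e^{ty}\chi(y)$ at the point $s'$ has modulus at most $2Te^{tT+(t^2-s'^2)/2}$. Fourier inversion gives

$$|M(t+is)|\le CTe^{tT+t^2/2}\int e^{-s'^2/2}\big|Ee^{i(s+s')W}\big|\,ds'.$$

Apply Lemma 2.2 when $|s'|\le\rho/4$, and the trivial bound otherwise. If the constant $c$ in the theorem is small enough, we obtain

$$|M(t+is)|/M(t)\le Ce^{-c_3T^2},\qquad \rho/2\le|s|\le T^2.\tag{2.20}$$

*The conjugate distribution.* Let $H$ be the distribution function of $W-x$ under the probability measure $e^{tW}\chi(W)\,dP/M(t)$. Its characteristic function is

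$$\psi_t(s)=e^{-isx}M(t+is)/M(t).$$

Put $b^2=\Psi''(t)$. By (2.19) and the bounds on the derivatives,

$$\big|\psi_t(s)-e^{-b^2s^2/2}\big|\le C\varepsilon|s|e^{-cs^2},\qquad|s|\le\rho.\tag{2.21}$$

Take a smooth even function $k$ with $0\le k\le1$, equal to one on $[-\rho/2,\rho/2]$ and supported in $[-\rho,\rho]$. Let $H_0$ be the convolution of $H$ with the inverse Fourier transform of $k$. Then $H_0$ has bounded variation and the same limits at infinity as $H$, and $|H_0'|\le C$ by (2.21). Esseen's inequality [26, Ch. V] and (2.20) give

$$\sup|H-H_0|\le C\int_{-T^2}^{T^2}\frac{|\psi_t(s)|(1-k(s))}{|s|}\,ds+\frac{C\sup|H_0'|}{T^2}\le\frac C{T^2}.$$

By Parseval's identity and (2.21),

$$\int_0^\infty e^{-ty}\,d\big(H_0(y)-\Phi(y/b)\big)=\frac1{2\pi}\int\frac{\psi_t(s)k(s)-e^{-b^2s^2/2}}{t+is}\,ds=O\Big(\frac\varepsilon{1+t}\Big).$$

For $t=0$ this holds by continuity. Also,

$$\int_0^\infty e^{-ty}\,d\Phi(y/b)=e^{t^2b^2/2}\big(1-\Phi(tb)\big)\ge\frac c{1+t}.$$

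Consequently,

$$\begin{aligned}E\chi(W)1_{\{W>x\}}&=M(t)e^{-tx}\int_{(0,\infty)}e^{-ty}\,dH(y)\\&=e^{\Psi(t)+\Theta(t)-tx+t^2b^2/2}\big(1-\Phi(tb)\big)\big(1+O(\varepsilon)\big).\end{aligned}$$

The right-hand side is at least $ce^{-Cx^2}$. By (2.18), we may therefore remove $\chi(W)$, provided that the constant in the theorem is small enough.

The same argument applies to $V$, with $\chi=1$ and $M=e^\Psi$. In this case (2.20) holds because $|e^{\Psi(t+is)}|$ decreases in $|s|$. This proves (2.16) and then (2.15).

*Infinite dimension.* Project $Z$ on the first $d$ eigenvectors of $\Gamma$, leaving $\zeta$ unchanged. For large $d$, conditions 1°–3° hold with $2L$ in place of $L$. As $d\to\infty$, the corresponding variables $W$ and $V$ converge in $L_2$, and the saddle points converge.

The variables $\omega$ and $\langle G_tZ_1,Z_2\rangle$ converge almost surely. By 1°, as in the proof of Lemma 2.4, they are bounded in every $L_q$ uniformly in $d$. Hence $\Theta(t)$ converges. The formulas pass to the limit at the continuity points of $x\mapsto P\{\pm W>x\}$, and to the remaining points by right continuity. □

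**Corollary 2.1.** *In Theorem 2.1 let $\operatorname{Var}V=1$, and put*

$$\varkappa=nE\zeta^3+3nE\zeta\langle\Gamma Z,Z\rangle+3|nE\zeta Z|^2+\tfrac12n^2E\langle Z_1,Z_2\rangle^3.$$

*Then, for $x\ge0$ and $1+x\le cT$,*

$$\ln\frac{P\{\pm W>x\}}{P\{\pm V>x\}}=\pm\frac{\varkappa x^3}6+O(ADx^4+\varepsilon),\tag{2.22}$$

$$\ln\frac{P\{\pm W>x\}}{1-\Phi(x)}=O\big(D(1+x)^3+\varepsilon\big).\tag{2.23}$$

*If $u\to\infty$, the remainder in (2.22) tends to zero uniformly in the whole zone.*

*Proof.* By (2.9), the function $\Theta(z)/z^3$ is analytic and $O(A)$ on $|z|\le c/D$. Its value at zero is $\varkappa/6$. Hence $\Theta(z)=\varkappa z^3/6+O(AD|z|^4)$. This estimate extends to infinite dimension as above. Since $t=\pm x(1+O(Dx))$, we get (2.22).

For (2.23), use (2.16) together with

$$A\le D,\qquad \Psi(t)-|t|x=-x^2/2+O(Dx^3),\qquad \Psi''(t)=1+O(Dx).$$

The last assertion follows from (2.4). □

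**Remark.** The basic theorem of [1] follows by truncation. Its conditions imply $E|\alpha_1|^4=o(n\sigma_n^2)$, as shown in [1], and the quantity $L_n$ of [1] is the trace of the fourth power of the covariance operator of $\alpha_1$. They therefore give $s_n\sim\sigma_n$, $nE|Z|^4\to0$ and $\|\Gamma\|_{\rm op}\to0$.

Choose $a\to0$ with $a\ge\|\Gamma\|_{\rm op}$ and $nE|Z|^4=o(a^2)$. Then $\tau^2$, $nP\{|Z|^2>a\}$, $nE|Z|1_{\{|Z|^2>a\}}$ and $nE|Z|^21_{\{|Z|^2>a\}}$ all tend to zero. Replace $\zeta$ by zero, and $Z$ by the centered version of $Z1_{\{|Z|^2\le a\}}$. This changes $W$ by $o_p(1)$ and $\Gamma$ by $o(1)$ in Hilbert–Schmidt norm. After rescaling by $1+o(1)$, apply (2.23) with $A=D=a$ and $\beta=0$.

In the rest of the paper $W=(U_n-\Delta_n)/s_n$, as in (2.1). The next statement reduces conditions 1°–3° to two inequalities for $\delta=\delta_\lambda(\cdot,X)$.

**Corollary 2.2.** *Let $1\le N\le n$. Suppose that $\sigma_n^2\ge N/L$, and that*

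$$E|\delta|^j\big(1+\langle\delta,e\rangle^2\big)\le L^{j+1}(j!)^\beta N^{j/2}\tag{2.24}$$

*for all $j\ge0$ and all unit vectors $e\in L_2(r)$. Then the conclusions of Theorem 2.1 and Corollary 2.1 hold with $A=\sqrt N/n$, $D=1/\sqrt N$ and $T$ given by (1.1).*

*Proof.* We have $|E\delta|\le\sqrt L$, so (2.24) also holds for $\alpha_1$, with another constant. For a nonnegative operator $B$ we have $\|B\|_{\rm HS}^2\le\|B\|_{\rm op}\operatorname{tr}B$. It follows that $cN\le\sigma_n^2\le s_n^2\le CN$, which gives 2°.

Further, $\ell\le C(1+|\alpha_1|/\sqrt N)$. Hence each of

$$\sqrt N\,\|\Gamma_j\|_{\rm op},\qquad N^{-1/2}\operatorname{tr}\Gamma_j,\qquad (n/N)\,nE\ell^j\zeta^2$$

is at most $C^{j+1}(j!)^\beta$. This gives 1°. Finally, $|nE\zeta Z|^2\le\|\Gamma\|_{\rm op}\tau^2\le CA$. □

**3. D–1 – Kernel estimator.** Let $X$ have a bounded density $f$ on $R_p$. Let $K\in L_1\cap L_2$ with $\int K=1$, and consider

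$$g_n(y)=\frac{\lambda^p}n\sum_{i=1}^nK\big(\lambda(y-X_i)\big),\qquad N=\lambda^p.$$

Nonrandom terms of $\delta_\lambda$ do not affect $U_n$, so we take $\delta=NK(\lambda(\cdot-X))$. In this section and the next, constants may depend on the law of $X$ and on the functions defining the estimator, but not on $n$.

**Theorem 3.1.** *Let $r$ be bounded, $N\to\infty$, $N\le n$ and $\liminf\sigma_n^2/N>0$. Then, for large $n$, formulas (2.15), (2.22) and (2.23) hold uniformly in $0\le x\le cT$, where $T$ is given by (1.1) with $\beta=0$.*

*Proof.* We have $|\delta|^2\le N\sup r\int K^2$. By Young's inequality, for $|e|=1$,

$$E\langle\delta,e\rangle^2\le\sup f\,\sup r\,\Big(\int|K|\Big)^2.$$

Thus Corollary 2.2 applies. □

The limit of $\sigma_n^2/N$ is computed in [1, (3.5)]. Under the assumptions made there, it is positive whenever $\int f^2r^2>0$.

We now show that the correction factor is essential and that the zone has the right order. Put

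$$K_0(y)=\int K(v)K(v+y)\,dv,\qquad \sigma^2=2\int f^2\int K_0^2.$$

**Theorem 3.2.** *Let $r\equiv1$, $N\le n$ and $N^2/n\to\infty$, and let $T$ be given by (1.1) with $\beta=0$.*

a) *Uniformly in $0\le x\le cT$,*

$$\frac{P\{\pm W>x\}}{P\{\pm V>x\}}=e^{\pm\varkappa x^3/6}\big(1+o(1)\big),\qquad\text{where}\quad \frac{n\varkappa}{\sqrt N}\to\frac4{\sigma^3}\int f^2\int K_0^3>0.$$

b) *There is $C$ such that, for every fixed $a\ge1$ and all large $n$,*

$$P\{W>aT\}\ge\exp\{-C\sqrt a\,T^2\}.$$

*Consequently, if $a$ is sufficiently large and $x=aT$, then $P\{W>x\}\big/\big(P\{V>x\}e^{\Theta(t)}\big)\to\infty$.*

*Proof.* a) The function $K_0$ is continuous, bounded and integrable. Since $f$ is bounded,

$$\langle\alpha_i,\alpha_j\rangle=NK_0\big(\lambda(X_i-X_j)\big)+O(1)\tag{3.1}$$

uniformly, including the case $i=j$. The density of $X_1-X_2$ is bounded and continuous. Hence

$$NEK_0^j\big(\lambda(X_1-X_2)\big)\to\int f^2\int K_0^j,\qquad j=1,2,3,$$

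and the same holds with $|K_0|$ in place of $K_0$. It follows that $\sigma_n^2\sim s_n^2\sim\sigma^2N$, that $\zeta=O(A/N)$, and that

$$\frac{n^2}2E\langle Z_1,Z_2\rangle^3=\frac{4E\langle\alpha_1,\alpha_2\rangle^3}{ns_n^3}=A\Big(\frac4{\sigma^3}\int f^2\int K_0^3+o(1)\Big).$$

The other three terms of $\varkappa$ are $O(A/N)$.

The Fourier transform of $K_0$ is nonnegative, continuous and equal to one at zero. Its triple convolution is therefore positive at zero, that is, $\int K_0^3>0$. Since $u=(N^2/n)^{1/3}\to\infty$, assertion a) follows from Theorem 3.1 and (2.22).

b) Choose $\eta>0$ such that $K_0\ge K_0(0)/2$ on $[-\eta,\eta]^p$. A fixed bounded set of probability at least $1/2$ is covered by $O(N)$ cubes of side $\eta/\lambda$. One of these cubes, say $\Pi$, has probability $q$ with $c/N\le q\le C/N$. By (3.1), $\langle Z_i,Z_j\rangle\ge cA$ whenever $X_i,X_j\in\Pi$.

Let $x=aT$ and $k=\lceil C_1\sqrt{x/A}\,\rceil$. Since $AT^3=\Lambda^2$, the number $k$ is of order $\sqrt a\,T^2/\Lambda=o(n)$. The ratio $k/(nq)$ is of order $\sqrt a\,u\Lambda^{1/3}$ and tends to infinity.

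Define a new law $P^*$ of the sample as follows. Choose $k$ indices uniformly at random, and draw the corresponding observations from the law of $X$ given $X\in\Pi$. Draw the remaining observations from the law of $X$. Write

$$W=W'+W''+\langle S',S''\rangle,$$

where $W',W''$ are the statistics (2.2) of the two groups, and $S',S''$ are the sums of their $Z_i$. If $C_1$ is large, then $W'\ge cAk^2\ge3x$. Moreover,

$$E^*(W'')^2\le1,\qquad E^*\langle S',S''\rangle^2\le CDAk^2\le Cx.$$

Thus $P^*\{W>x\}\to1$.

Let $\nu$ be the number of observations in $\Pi$. Then $P^*\{\nu>2k\}\le nq/k\to0$. On $\{\nu\le2k\}$,

$$\frac{dP^*}{dP}=\binom\nu k\binom nk^{-1}q^{-k}\le\Big(\frac{4k}{nq}\Big)^k.$$

For large $n$ we therefore have

$$P\{W>x\}\ge\frac12\Big(\frac{nq}{4k}\Big)^k\ge e^{-2k\Lambda}\ge e^{-C\sqrt a\,T^2}.$$

On the other hand, $Dx\to0$. Hence $t\sim x$ and $\Theta(t)=O(Ax^3)=o(x^2)$. By Chernoff's inequality,

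$$P\{V>x\}e^{\Theta(t)}\le\exp\{-a^2T^2(1/2+o(1))\}.$$

The last assertion follows once $a^{3/2}>2C$. □

Thus, within the zone of Theorem 3.2 a), the tails of $W$ and $V$ are equivalent exactly when $x=o(n^{1/3}N^{-1/6})$. At $x=cT$ the logarithm of the ratio of their right tails is of order $\ln^2(N^2/n)$, while (2.15) still has relative error $o(1)$.

**4. D–2, D–3, R–1, R–2, H–1 – Other estimators.** We keep the labels of [1], and again omit nonrandom terms of $\delta_\lambda$. In every case $r$ is bounded and $K\in L_1\cap L_2$.

D–2. **Projective estimator.** Let $\{\varphi_j\}$ be orthonormal in $L_2(r)$, and let

$$\delta=\sum_{j\le\lambda}\varphi_j(X)r(X)\varphi_j,\qquad N=\lambda,\qquad\beta=0.$$

Assume that $fr$ is bounded and that $\sum_{j\le\lambda}\varphi_j^2r^2\le C\lambda$.

D–3. **Histogram.** Take $\lambda$ equal cells in $[0,1]$, $N=\lambda$ and $\beta=0$. Assume that $f$ is bounded.

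R–1, R–2. **Kernel regression estimator and regressogram.** Let $X=(\overline X,Y)$ and $m(y)=E(Y\mid\overline X=y)$. For the kernel estimator,

$$\delta=\lambda^pK\big(\lambda(\cdot-\overline X)\big)\big(Y-m(\cdot)\big),\qquad N=\lambda^p.$$

For the regressogram, $p=1$ and the kernel is replaced by that of the histogram. Assume that $\overline X$ has a bounded density, and that for some $\beta\in[0,1]$

$$E\big(|Y|^j\mid\overline X\big)\le C^j(j!)^\beta,\qquad j\ge1.$$

H–1. **Kernel estimator of the hazard function.** Let $h$ be the hazard function and $\mathcal K(y)=\int_{-\infty}^yK$. Here

$$\delta=\lambda K\big(\lambda(\cdot-X)\big)-\big(1-\mathcal K(\lambda(\cdot-X))\big)h(\cdot),\qquad N=\lambda,\qquad\beta=0.$$

Assume that $f$ is bounded and that $\int h^2r<\infty$.

**Theorem 4.1.** *In each of these cases, let $N\to\infty$, $N\le n$ and $\liminf\sigma_n^2/N>0$. Then, for large $n$, formulas (2.15), (2.22) and (2.23) hold uniformly in $0\le x\le cT$, where $T$ is given by (1.1).*

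*Proof.* We verify (2.24).

In case D–2, $|\delta|^2\le C\lambda$. If $e_\lambda$ is the projection of $e$ on the span of $\varphi_1,\dots,\varphi_\lambda$, then

$$E\langle\delta,e\rangle^2=\int e_\lambda^2r^2f\le\sup fr.$$

In case D–3, the function $\delta$ is bounded pointwise by $\lambda1_{[-1,1]}(\lambda(\cdot-X))$. The two estimates in the proof of Theorem 3.1 apply to this majorant.

In cases R–1 and R–2, the function $m$ is bounded. So $\delta$ is bounded in modulus by $|Y|+C$ times a nonnegative kernel of the same type. We condition on $\overline X$ and apply the same two estimates.

In case H–1, the function $\delta$ differs from the kernel of D–1 by an element of $L_2(r)$ of bounded norm.

Corollary 2.2 completes the proof. □

The limits of $\sigma_n^2/N$ for the trigonometric system and for the other four estimators are computed, under smoothness assumptions, in Sections 4–7 and 9 of [1].

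## References

1. R. Absava and E. Nadaraya, On the limit distribution of square deviation of a wide class of estimators of functional characteristics of the observation distribution law. *Proc. A. Razmadze Math. Inst.* **127**(2001).

2. J. Marron and W. Härdle, Random approximations to some measures of accuracy in nonparametric curve estimation. *J. Multivariate Anal.* **20**(1986), 91–113.

3. P. Bickel and M. Rosenblatt, On some global measures of the deviations of density function estimates. *Ann. Statist.* **1**(1973), 1071–1095.

4. M. Rosenblatt, A quadratic measure of deviation of two-dimensional density estimates and a test of independence. *Ann. Statist.* **3**(1975), 1–14.

5. P. Hall, Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* **14**(1984), 1–16.

6. E. A. Nadaraya, Application of a martingale central limit theorem for a study of the limiting distribution of quadratic deviation of kernel-type density estimators. *Soobshch. Akad. Nauk Gruzin. SSR* **113**(1984), 253–256.

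7. P. de Jong, A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields* **75**(1987), 261–277.

8. C. Döbler, The Berry–Esseen bound in de Jong's CLT. arXiv:2307.03189.

9. E. Giné, R. Latała and J. Zinn, Exponential and moment inequalities for $U$-statistics. *High Dimensional Probability II*, Birkhäuser, Boston, 2000, 13–38.

10. E. Giné and D. M. Mason, The law of the iterated logarithm for the integrated squared deviation of a kernel density estimator. *Bernoulli* **10**(2004), 721–752.

11. W. C. M. Kallenberg, On moderate and large deviations in multinomial distributions. *Ann. Statist.* **13**(1985), 1554–1580.

12. S. Mirakhmedov, The probabilities of large deviations for the chi-square and log-likelihood ratio statistics. arXiv:1606.00250.

13. Z. Yu and Y. Miao, Moderate deviation principle for the chi-square statistics. arXiv:2508.12380.

14. L. Saulis and V. Statulevičius, Limit theorems for large deviations. *Kluwer, Dordrecht*, 1991.

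15. M. Schulte and C. Thäle, Moderate deviations on Poisson chaos. *Electron. J. Probab.* **29**(2024).

16. X. Fang and Y. Koike, From $p$-Wasserstein bounds to moderate deviations. arXiv:2205.13307.

17. X. Fang, S.-H. Liu and Q.-M. Shao, Cramér-type moderate deviation for quadratic forms with a fast rate. arXiv:2111.00679.

18. F. Götze, Asymptotic expansions for bivariate von Mises functionals. *Z. Wahrsch. Verw. Gebiete* **50**(1979), 333–355.

19. S. Janson, Gaussian Hilbert spaces. *Cambridge University Press, Cambridge*, 1997.

20. G. Peccati and M. S. Taqqu, Wiener chaos: moments, cumulants and diagrams. *Springer, Milan*, 2011.

21. J. A. Mingo and R. Speicher, Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.* **262**(2012), 2272–2288.

22. M. A. Arcones and E. Giné, On decoupling, series expansions, and tail behavior of chaos processes. *J. Theoret. Probab.* **6**(1993), 101–122.

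23. R. Latała, Estimates of moments and tails of Gaussian chaoses. *Ann. Probab.* **34**(2006), 2315–2331.

24. C. Borell, The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* **30**(1975), 207–216.

25. M. Schulte and C. Thäle, Cumulants on Wiener chaos: moderate deviations and the fourth moment theorem. *J. Funct. Anal.* **270**(2016), 2223–2248.

26. V. V. Petrov, Sums of independent random variables. *Springer, Berlin*, 1975.
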